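# The worst-case ratio of non-degenerate Max-Sum fixed points for the Prize-Collecting Steiner Tree problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far from optimal a non-degenerate fixed point of the unreinforced Max-Sum equations can be for the rooted Prize-Collecting Steiner Tree problem on undirected graphs. The cost of a tree is its edge cost plus its uncollected prizes. Biazzo, Braunstein and Zecchina proved, for unbounded depth, that the tree of such a fixed point is optimal among the trees that use no new vertex. We compare it with all trees. If the depth bound satisfies $D\ge |V|-1$, and $k\ge3$ counts the root and the vertices of positive prize, its cost is at most $2-3/k$ times the optimum. This constant is best possible for every $k\ge 3$, even on planar graphs and for the fixed point reached from zero messages. We also treat bounded depth. A fixed-point tree of height $h^*$ costs at most twice as much as any tree of height $h'\le D$, provided that $D\ge h^*+h'+\min\{h^*,h'\}-2$. For all $h^*,h'\ge2$, the ratio is unbounded when $D$ is one less.

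## I. Introduction

The zero-temperature cavity method turns an optimization problem on a graph into a system of local equations, the Max-Sum (MS) equations, which one tries to solve by iteration. For the Prize-Collecting Steiner Tree problem (PCST) this approach performs well on benchmarks [1, 2] and has been applied to cell signaling [3]. Its rigorous understanding is limited. Even when the iteration converges, no general bound on the distance of its answer from the optimum appears to be known.

The main rigorous result is due to Biazzo, Braunstein and Zecchina [1, Theorem 3]. Let $S^*$ be the tree induced by a non-degenerate fixed point of the unreinforced equations, with unbounded depth. They show that no rooted tree on a subset of the vertices of $S^*$ is cheaper than $S^*$. This gives no information about trees that use other vertices, although choosing the vertices is the hard part of the problem. They also point out that their results do not extend easily to bounded depth.

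In this paper we address both restrictions, for the same equations and under the same non-degeneracy assumption. Our main result, Theorem 6, compares $S^*$ with an arbitrary rooted tree $S'$. It holds when $D\ge|V|-1$, and also when $D$ is large enough in terms of the heights of the two trees. The error term comes only from the branching of one tree outside the other, and it vanishes in the situation of [1]. For $D\ge |V|-1$ we deduce:

- a global approximation ratio of $2-3/k$, where $k\ge 3$ counts the root and the vertices of positive prize;
- exact optimality against a larger family of trees;
- a lower bound on the optimum that can be read from $S^*$.

For smaller $D$ we obtain a factor 2 above an explicit depth threshold. Two families of examples show that neither the constant $2-3/k$ nor the threshold can be improved.

### A. Related work

The equations were introduced in [4]. Their exactness for spanning trees was studied in [5] and extended in [1] as described above. Later work by Braunstein and Muntoni [2] improved the algorithm in practice. We know of no stronger guarantee for its fixed points than the one in [1].

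For general graphical models, Weiss and Freeman [6] proved that a max-product fixed point is optimal under changes supported on trees and single loops. Wainwright, Jaakkola and Willsky [7] studied such fixed points by reparametrization. Our Lemma 12 adapts these arguments to graphs built from several copies of $S^*$. The use of a copy of $S^*$ inside the computation tree goes back to [1, 5]. Vinyals et al. [8] derived worst-case bounds from [6] for maximizing sums of non-negative terms, a setting that does not cover the constrained minimization considered here. Suboptimal fixed points are known for other problems, such as independent set [9].

We also borrow three combinatorial ideas: doubling the edges of a tree [10], the loss of a Steiner tree [11], and bijective exchange between bases [12]. The versions that we need are proved below.

For comparison, the Goemans–Williamson algorithm has ratio $2-1/(|V|-1)$ [13], and other polynomial algorithms have ratios bounded away from 2, for instance [14]. Our results concern the quality of MS fixed points. They do not give a new polynomial algorithm, since the iteration need not converge.

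## II. The problem: rooted prize-collecting trees

**Definition 1.** Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, a root $r$, edge costs $c_{ij}=c_{ji}>0$ and prizes $b_i\ge0$. A *rooted tree* is a subtree $S$ of $G$ that contains $r$. Its cost is

$$\mathcal H(S)=c(S)+b(V\setminus V(S)),$$

where $c(\cdot)$ sums edge costs and $b(\cdot)$ sums prizes. We write $\mathrm{OPT}$ for the minimum of $\mathcal H$ over all rooted trees.

This is the non-negative energy of [1], with the multiplier $\lambda$ of that paper absorbed into the prizes. The *height* of a rooted tree is the largest number of edges on a path from $r$. A *leaf* has degree one and a *branching vertex* has degree at least three. The root can be either.

### A. Local constraints

Fix a depth bound $D\in\{1,2,\dots\}\cup\{\infty\}$. A vertex $j\ne r$ is either absent, in state $*$, or in a state $(d,l)$ with integer depth $1\le d\le D$ and parent $l$ in its neighborhood $\partial j$. In the latter case it *points to* $l$. These states cost $c_j(*)=b_j$ and $c_j(d,l)=c_{jl}$. The root has a single state, of depth and cost zero, which points nowhere.

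States at the two ends of an edge are *compatible* if, whenever one end has depth $d$ and points to the other, the other is present with depth $d-1$. Assignments that are compatible on every edge correspond to rooted trees of height at most $D$, and the state costs add up to $\mathcal H$.

## III. The Max-Sum equations

Without reinforcement, the equations of [1] are

$$\psi_{ji}(x)=-c_j(x)+\sum_{l\in\partial j\setminus i}\phi_{lj}(x)+C_{ji},\qquad \phi_{lj}(x)=\max_{y\text{ compatible with }x}\psi_{lj}(y).\tag{1}$$

Messages take values in $[-\infty,\infty)$, and the $C_{ji}$ are finite normalizing constants. When $D=\infty$, the maxima at a fixed point are understood to be attained. The *iteration from zero* starts with all $\psi_{ji}\equiv0$ and applies (1) to all messages in parallel.

### A. Total fields

The total field of $j$ is

$$\psi_j(x)=-c_j(x)+\sum_{l\in\partial j}\phi_{lj}(x)+C_j,\tag{2}$$

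normalized to have maximum zero. For an edge $ij$, let $\Psi_{ij}(x,y)$ be $\psi_{ij}(x)+\psi_{ji}(y)$ plus a constant on compatible pairs, and $-\infty$ on the other pairs. At a fixed point, $\psi_i$ equals $\psi_{ij}+\phi_{ji}$ up to a constant. If we normalize $\Psi_{ij}$ to have maximum zero, it follows that

$$\max_y\Psi_{ij}(x,y)=\psi_i(x),\qquad \max_x\Psi_{ij}(x,y)=\psi_j(y).\tag{3}$$

**Definition 2.** A fixed point is *non-degenerate* if each $\psi_j$ has a unique maximizer $x_j^*$. By (3), we then have $\Psi_{ij}(x_i^*,x_j^*)=0$ on every edge. The maximizers are therefore compatible and describe a rooted tree $S^*=(V^*,E^*)$, the *induced tree*. Its height is denoted by $h^*$.

## IV. Worst-case examples

We first describe two families of instances that limit what can be proved. They are analyzed in Appendix B.

### A. Instances

- **Class A** has parameters $k\ge3$ and $0<\varepsilon\le1/2$. Put $m=k-2$ and take a path $r,s_1,\dots,s_m$. Attach one new vertex to each $s_i$ with $i<m$, and two to $s_m$. These $k-1$ new vertices are the *terminals*, and each has prize 3. All edges so far cost 1; call this tree $S^*$.

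  Join a new vertex $z$ to $r$ and to every terminal by edges of cost $1+\varepsilon$. Attach to each $s_i$ a pendant path, its *tail*, with $n_i=m+2-i$ edges of cost $\varepsilon/n_i$ each. Finally, attach to $r$ a sufficiently large number of leaves by edges of cost 1. Only the terminals have positive prize. The graph is planar.

- **Class B** has parameters $h^*,h'\ge2$ and $m\ge1$. Put $\eta=1/(2mh')$. Join $r$ to vertices $s_1,\dots,s_m$ by edges of cost 1. Attach to each $s_i$ two paths, each with $h^*-1$ edges and total cost $\eta$. Their ends are the *terminals*, and each has prize 2. Call this tree $S^*$.

  Join a new vertex $z$ to $r$ by an edge of cost 3, and to every terminal by a new path with $h'-1$ edges of cost $\eta$ each. The new edges form a rooted tree $S'$ of height $h'$. Again only the terminals have positive prize.

### B. Results

**Theorem 3.** *On an instance of class A, for every $D\ge n-1$ including $D=\infty$, the iteration from zero converges entrywise to a non-degenerate fixed point that induces $S^*$. Moreover,*

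$$\mathcal H(S^*)\ge\frac{2-3/k}{1+\varepsilon}\,\mathrm{OPT}.$$

**Theorem 4.** *On an instance of class B, if*

$$\max\{h^*,h'\}\le D\le h^*+h'+\min\{h^*,h'\}-3,$$

*then some non-degenerate fixed point induces $S^*$. Moreover, $\mathcal H(S^*)>\frac m4\mathcal H(S')$.*

## V. Approximation and optimality

Throughout this section, $S^*$ is induced by a non-degenerate fixed point of (1) on an arbitrary instance. We compare it with a rooted tree $S'=(V',E')$ of height $h'\le D$, and we put $U=V^*\cap V'$.

Cutting a tree at a set $X$ of its vertices partitions its edges into *$X$-blocks*. These are the maximal subtrees with at least one edge in which vertices of $X$ occur only as leaves.

**Definition 5.** A *skeleton* is a set $Y\subseteq E'$ that meets every $U$-block of $S'$ in a path, possibly empty, except that it may meet one block in a tree with three leaves. The *excess* $\mathrm{exc}(S',U)$ is the minimum of $c(E'\setminus Y)$ over all skeletons.

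Let $S^\circ$ be the smallest subtree of $S^*$ that contains $U$. The *loss* $\mathrm{loss}(S^*,U)$ is the minimum cost of a subset of $E^*$ that connects every branching vertex of $S^\circ$ to $U$.

The next theorem is proved in Appendix A.

**Theorem 6.** *Let $S^*$ be induced by a non-degenerate fixed point of (1), and let $S'$ be any rooted tree of height $h'\le D$.*

*(a) If $D\ge\min\{n-1,\ h^*+2h'-2\}$, then $\mathcal H(S^*)\le\mathcal H(S')+\mathrm{exc}(S',U)$.*

*(b) If $D\ge\min\{n-1,\ h'+2h^*-2\}$, then $\mathcal H(S^*)\le\mathcal H(S')+\mathrm{loss}(S^*,U)$.*

If $V'\subseteq V^*$, every block of $S'$ is a single edge and the excess is zero. So part (a) contains Theorem 3 of [1], and shows that $D=n-1$ suffices for it. It also gives a global guarantee.

**Corollary 7.** *Under the depth condition of Theorem 6(a), if $k\ge3$ and $S'$ has at most $k$ leaves, then*

$$\mathcal H(S^*)\le\Big(2-\frac3k\Big)c(S')+b(V\setminus V').$$

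*In particular, if $D\ge n-1$ and $\{r\}\cup\{i:b_i>0\}$ has at most $k$ elements, then*

$$\mathcal H(S^*)\le\Big(2-\frac3k\Big)\mathrm{OPT}.$$

*Proof.* Every subtree with at most three leaves is a skeleton. So the excess is zero unless $S'$ has $\ell\ge4$ leaves. In that case let $Y$ be the subtree spanned by a uniformly random triple of leaves. An edge that separates $s$ leaves from the other $\ell-s$ belongs to $Y$ with probability

$$\frac{3s(\ell-s)}{\ell(\ell-1)}\ge\frac3\ell\ge\frac3k.$$

Hence $\mathrm{exc}(S',U)\le(1-3/k)c(S')$. For the last claim, note that every non-root leaf of an optimal tree has positive prize. ∎

By Theorem 3, the supremum of $\mathcal H(S^*)/\mathrm{OPT}$ under the last hypotheses is exactly $2-3/k$. For smaller depth bounds, the two parts of Theorem 6 complement each other.

**Corollary 8.** *If $h'\le D$ and $D\ge h^*+h'+\min\{h^*,h'\}-2$, then $\mathcal H(S^*)\le2\mathcal H(S')$.*

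*Proof.* If $h'\le h^*$, use part (a) and $\mathrm{exc}(S',U)\le c(S')$. Otherwise part (b) applies, and it suffices to show that $\mathrm{loss}(S^*,U)\le c(S^*)/2$, as in [11].

From each branching vertex of $S^\circ$ outside $U$, at least two paths descend to the next vertex that is branching or belongs to $U$. All these paths are edge-disjoint. Select the cheapest one at each such vertex. The selected paths cost at most $c(S^*)/2$ in total, and they connect every branching vertex to $U$. ∎

Theorem 4 shows that, for all $h^*,h'\ge2$, no constant factor holds below this threshold.

**Corollary 9.** *Let $D\ge n-1$. Then $\mathcal H(S^*)\le\mathcal H(S')$ in each of the following cases:*

*(i) $S'$ has no branching vertex outside $V^*$, or has only one and its degree is three;*

*(ii) every branching vertex of $S^*$ belongs to $V'$.*

*Proof.* The excess is zero in case (i), and the loss is zero in case (ii). ∎

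It was shown in [1] that the pruning and spanning-tree post-processing of [15] cannot improve $S^*$. By Corollary 9, neither can inserting an arbitrary set of vertices and rewiring. The same is true of deleting any part of $S^*$ and reconnecting the rest by internally disjoint paths.

**Corollary 10.** *Let $D\ge n-1$, and let $R$ be a set of vertices contained in some optimal tree. If $\Lambda\subseteq E^*$ connects every branching vertex of $S^*$ to $R$, then*

$$\mathrm{OPT}\ge\mathcal H(S^*)-c(\Lambda).$$

*In particular, $S^*$ is globally optimal if all its branching vertices are in $R$.*

*Proof.* Apply Theorem 6(b) to that optimal tree. The loss is at most $c(\Lambda)$. ∎

One may take for $R$ the root together with the vertices whose prize exceeds the cost of a path to the root, since every optimal tree contains them.

## VI. Discussion

When the depth bound excludes no tree, the worst-case ratio of non-degenerate MS fixed points is $2-3/k$. Convergence to such a point therefore certifies a guarantee comparable to that of Goemans and Williamson. Class A shows that convergence alone, even from zero messages, cannot account for gaps as small as those measured in [1].

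For small $D$, the height of the computed tree tells us which competitors are covered by Corollary 8. For example, if $h^*\le D/3$, then $S^*$ is within a factor 2 of every rooted tree of height at most $D/3$.

Our proofs use symmetric edge costs, and they do not cover reinforcement, which is often needed for convergence in practice. We leave open whether some reinforcement schedule both converges and keeps a constant ratio.

## Appendix A: Approximation and optimality proofs

We need one consequence of the MS equations and two combinatorial lemmas.

**Definition 11.** A *test graph* is a finite graph $F$ with at most one cycle, together with a map $\pi:V(F)\to V$, such that:

- $\pi$ sends edges to edges and is injective on the neighbors of each vertex;
- the vertices above $V^*$ are partitioned into *copies of $S^*$*, that is, subgraphs that $\pi$ maps isomorphically onto $S^*$.

Let $F^*$ be the union of these copies. Costs and prizes are pulled back by $\pi$. A subgraph $F'$ is *admissible* if it contains $\pi^{-1}(r)$ and each of its vertices is joined to $\pi^{-1}(r)$ by a path in $F'$ with at most $D$ edges. Put $w(F')=c(F')-b(V(F'))$.

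**Lemma 12.** *Every admissible subgraph $F'$ of a test graph satisfies $w(F')\ge w(F^*)$.*

*Proof.* Replace $F'$ by a breadth-first spanning forest grown from $\pi^{-1}(r)$. This does not increase $w$. For $v\in V(F)$, let $y_v$ be the state of $\pi(v)$ given by the depth of $v$ and the image of its parent, or $*$ if $v\notin F'$. By local injectivity, these states are compatible along every edge of $F$. Put $y_v^*=x^*_{\pi(v)}$ and $H_F(y)=\sum_vc_{\pi(v)}(y_v)$. We must show that $H_F(y)\ge H_F(y^*)$.

We first check that the quantities used below are finite. Suppose that $\psi_{ji}(*)=-\infty$. Then $\phi_{lj}(*)=-\infty$ for some $l$, so $\psi_{lj}$ is $-\infty$ on all states that do not point to $j$. Since $\psi_{lj}(x_l^*)$ is finite, $l$ is a child of $j$ in $S^*$, and $\psi_{lj}(*)=-\infty$. Repeating the argument gives an infinite descending path in $S^*$, which is impossible.

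Now let $i=\pi(v)$. If $y_v$ does not point to $j$, it is compatible with the state $*$ of $j$, or with the root state if $j=r$. Hence $\phi_{ji}(y_v)$ is finite. If $y_v$ points to $j$, finiteness follows from (1) by induction on the depth of $v$.

Define

$$\Phi(y)=\sum_v\psi_{\pi(v)}(y_v)+\sum_{vv'\in E(F)}\Big[\Psi_{\pi(v)\pi(v')}(y_v,y_{v'})-\psi_{\pi(v)}(y_v)-\psi_{\pi(v')}(y_{v'})\Big].$$

Then $\Phi(y^*)=0$. As $F$ has at most one cycle, we can assign to each edge one of its ends so that no vertex is used twice. By (3), the bracket of an edge assigned to $v$ is at most $-\psi_{\pi(v)}(y_v)$. Total fields are non-positive, so $\Phi(y)\le0$.

Call $(v,j)$ *missing* if $j\in\partial\pi(v)$ and no neighbor of $v$ lies above $j$. Up to a constant, the bracket of an edge $vv'$ above $ij$ equals $-\phi_{ji}(y_v)-\phi_{ij}(y_{v'})$. Together with (2), this gives

$$\Phi(y)-\Phi(y^*)=H_F(y^*)-H_F(y)+\sum_{(v,j)\text{ missing}}\big[\phi_{j\pi(v)}(y_v)-\phi_{j\pi(v)}(y^*_v)\big].\tag{4}$$

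Let $(v,j)$ be missing and $i=\pi(v)$. The state $y_v$ does not point to $j$. Nor does $x_j^*$ point to $i$, because every edge of $S^*$ at $i$ has a copy at $v$. The two states are thus compatible, and

$$\phi_{ji}(y_v)\ge\psi_{ji}(x_j^*)=\phi_{ji}(x_i^*).$$

The equality holds because $(x_i^*,x_j^*)$ maximizes $\Psi_{ij}$. So the sum in (4) is non-negative while the left side is non-positive, and the claim follows. ∎

A *decomposition* of $S'$ is a family $\mathcal P$ of subtrees, called *pieces*, with the following properties:

- each piece has an edge and lies in a $U$-block;
- the pieces cover $E'$, possibly with overlaps;
- the incidence graph between $U$ and $\mathcal P$ is a tree.

The $U$-blocks themselves form a decomposition. In any piece, the vertices of $U$ are leaves and the other vertices lie outside $V^*$.

**Lemma 13.** *There is a decomposition with $\sum_Pc(P)\le c(S')+\mathrm{exc}(S',U)$ in which every piece contains at most two vertices of $U$, except possibly one piece that contains three.*

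*Proof.* Take an optimal skeleton $Y$. Costs are positive, so in each block $Y$ is non-empty and its leaves are leaves of the block.

Where $Y$ is a path, walk along it and make a depth-first detour around each subtree hanging from it. This walk uses the edges of $Y$ once and the other edges of the block twice. It visits each leaf of the block exactly once. Cut it at its visits to $U$, and take as pieces the subtrees traced by the segments.

In the exceptional block, if there is one, start three such walks at the branching vertex of $Y$, one along each arm. Subtrees hanging at that vertex are included in the first walk. Cut the walks in the same way, and unite their three initial segments into one piece.

Within each block, the incidence graph is a path or at most three paths joined at a node. Substituting these trees for the block nodes in the incidence tree of the blocks gives a tree. The cost bound follows from the number of times each edge is used. ∎

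**Lemma 14.** *Let $\mathcal P$ be a decomposition, and let $U$ be given the structure of any tree rooted at $r$. Write $U_u$ for the set of descendants of $u$ in that tree, including $u$. One can choose an outlet $o(P)\in V(P)\cap U$ for each piece, and a bijection $u\mapsto(a(u),P(u))$ from $U\setminus\{r\}$ to the incidences $(a,P)$ with $a\ne o(P)$, such that*

$$a(u)\in U_u,\qquad o(P(u))\notin U_u.$$

*Proof.* Start with the incidence tree, and process the vertices $u\ne r$ with children before parents. We will merge nodes of $U$, and each edge will keep its original label $(a,P)$. When the turn of $u$ comes, the set $U_u$ will form exactly one node.

Take the first edge $(a,P)$ on the path from this node to the node containing the parent of $u$. Set $(a(u),P(u))=(a,P)$, delete the edge, and merge the two nodes. The deletion separates these nodes, so the result is again a tree.

At the end all of $U$ is one node. Each piece $P$ therefore retains exactly one edge, which defines $o(P)$. If $P=P(u)$, this edge and $(a(u),P)$ were both present at the turn of $u$. A tree has no parallel edges, so $o(P)\notin U_u$. ∎

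### 1. Proof of Theorem 6

**Step 1: reduction to one inequality.** We choose a decomposition $\mathcal P$ and a set $\Lambda\subseteq E^*$.

- For (a), let $\mathcal P$ be given by Lemma 13, and let $\Lambda=\emptyset$.
- For (b), let $\mathcal P$ consist of the $U$-blocks of $S'$, and let $\Lambda$ attain the loss.

Let $U^+$ consist of $U$ and the ends of the edges in $\Lambda$. By minimality, each component of $(U^+,\Lambda)$ contains exactly one vertex $u\in U$. Let $\bar u$ be the vertex of that component nearest to $r$ in $S^*$. Let $T_u$ be the subtree of $S^*$ formed by $\bar u$ and its descendants.

Inclusion of the $T_u$ makes $U$ a tree rooted at $r$. The components of $(U^+,\Lambda)$ are disjoint and connected, so $U_u=U\cap V(T_u)$ in this tree.

Let $\mathcal K$ be the set of $U^+$-blocks of $S^*$ other than the edges of $\Lambda$. For $u\in U\setminus\{r\}$, let $K(u)\in\mathcal K$ be the block containing the parent edge of $\bar u$. To *delete* a block is to remove its edges and its vertices outside $U^+$. Deleting $K$ from $S^*$ leaves the component of $r$ and the pairwise disjoint trees $T_u$ with $K(u)=K$.

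In case (b), the map $u\mapsto K(u)$ is injective. Indeed, $U^+\subseteq V(S^\circ)$ by minimality. A block with three vertices of $U^+$ would therefore contain a branching vertex of $S^\circ$ outside $U^+$, contrary to the choice of $\Lambda$.

For a block or piece $Q$, put $\omega(Q)=c(Q)-b(V(Q)\setminus U^+)$. We will prove that

$$\sum_{K\in\mathcal K}\omega(K)\le\sum_{P\in\mathcal P}\omega(P).\tag{5}$$

The left side is at least $c(S^*)-c(\Lambda)-b(V^*\setminus U)$. The right side is at most $\sum_Pc(P)-b(V'\setminus U)$. Adding $b(V\setminus U)$ to both, we see that (5) implies

$$\mathcal H(S^*)\le c(\Lambda)+\sum_Pc(P)+b(V\setminus V'),$$

which gives both (a) and (b).

An edge of $E^*\cap E'$ has both ends in $U$, so it is not in $\Lambda$. It occurs exactly once as a member of $\mathcal K$ and exactly once as a piece. Call these members *shared*. Their contributions to (5) cancel, and unshared pieces contain no edge of $E^*$.

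Each step below builds a test graph $F$ from copies of $S^*$ and one copy of every unshared piece, glued at its vertices of $U$. We obtain $F'$ from $F$ by deleting every unshared $K$ from exactly one copy of $S^*$. Then $w(F')-w(F^*)$ is the right side of (5) minus the left side. By Lemma 12, it remains to check that $F$ is a test graph and that $F'$ is admissible.

**Step 2: both parts, when $D\ge n-1$.** Apply Lemma 14. Take a copy $S_K$ of $S^*$ for every unshared block $K$, and a copy $S_P$ of $S^*$ for every unshared piece $P$. Glue the copy of $P$ to $S_P$ at $o(P)$. For each $u$ with $P(u)=P$, glue it also to $S_{K(u)}$ at $a(u)$.

To see that this is well defined, note that the only edge of $S^*$ leaving $T_u$ is the parent edge of $\bar u$. Lemma 14 must therefore assign a shared piece to its end $u$ farther from $r$ in $S^*$. Hence $P(u)$ is shared exactly when $K(u)$ is.

The vertices $a(u)$ used in one copy $S_K$ lie in disjoint trees $T_u$. So at most one piece is glued at any vertex, along an edge outside $E^*$, and local injectivity holds.

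The cycles of $F$ correspond to those of the bipartite multigraph with edges $K(u)P(u)$. In case (a), all piece nodes have degree at most one, except possibly one of degree two. There is then at most one cycle. In case (b), all block nodes have degree at most one, and there is no cycle.

Delete $K$ from $S_K$ for each unshared $K$. From a vertex of $T_u$ in $S_{K(u)}$, go within $T_u$ to $a(u)$, then through $P(u)$ to its outlet, then to the root of $S_{P(u)}$. The interior of the middle part projects outside $V^*$. The last part projects outside $T_u$, because $o(P(u))\notin T_u$. The route thus projects to a simple path in $G$ and has at most $n-1$ edges.

The same bound holds for a vertex inside a piece, by the route through the outlet. All other vertices keep their paths in $F^*$. Hence $F'$ is admissible.

**Step 3: part (a), when $D\ge h^*+2h'-2$.** Root the incidence tree of $\mathcal P$ at $r$, and now let $o(P)$ be the parent of $P$ in that tree. Take one central copy $S_0$ of $S^*$, and a further copy $S_P$ for each unshared piece $P$. Glue the copy of $P$ to $S_P$ at $o(P)$, and to $S_0$ at its other vertices of $U$.

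Each $u\ne r$ has only one parent piece, so local injectivity holds. At most one piece is glued to $S_0$ twice, so there is at most one cycle.

Delete all unshared blocks from $S_0$. From a remaining vertex outside the copies $S_P$, move through successive pieces toward the root of the incidence tree. Stop at the root of $S_0$ or on first reaching some $S_P$. This is a simple path in $F'$ whose edges lie above $E'$. By local injectivity its projection never backtracks, so the projection is a simple path in the tree $S'$. It can contain $r$ only as its last vertex.

If the projection ends at $r$, it has at most $h'\le D$ edges. Otherwise it avoids $r$ and has at most $2h'-2$ edges, and at most $h^*$ further edges lead to the root of $S_P$. Hence $F'$ is admissible.

**Step 4: part (b), when $D\ge h'+2h^*-2$.** Take one copy of the whole tree $S'$. For each component $C$ of $(U,E^*\cap E')$, glue to it a new copy $S_C$ of $S^*$ along $C$. The result is a tree. It is locally injective because the common edges at every glued vertex have been identified.

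For each $C$ not containing $r$, let $u$ be its vertex nearest to $r$ in $S^*$, and delete $K(u)$ from $S_C$. These $u$ are exactly those for which $K(u)$ is unshared, and their blocks are distinct. For every other unshared block, add a separate copy of $S^*$ and delete the block there. Such a block is not of the form $K(u)$, so its deletion disconnects nothing.

The copy of $S'$ remains intact. A vertex of a detached tree $T_u$ reaches $u$ by a path of $S^*$ that avoids $r$, hence in at most $2h^*-2$ steps. It then reaches the root of the copy of $S'$ in at most $h'$ steps. Every other vertex has an intact path to a root in a copy of $S^*$ or of $S'$. Hence $F'$ is admissible, and the proof is complete. ∎

## Appendix B: Proofs for the worst-case examples

In the examples we normalize by $\psi_{ji}(*)=0$. Write $x_+=\max\{x,0\}$. For $j\ne r$, let $N_{ji}\ge0$ be the maximum of $\psi_{ji}$ over the states that do not point to $i$, and set

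$$\alpha^d_{ji}=\big(\psi_{ji}(d+1,i)-N_{ji}\big)_+,\qquad \beta^d_{ji}=c_{ij}+N_{ji}-\max_{l\ne i}\psi_{ji}(d-1,l).\tag{6}$$

Nonexistent states and empty maxima have value $-\infty$. For the root, set $\alpha^d_{ri}=0$, $\beta^1_{ri}=c_{ri}$, and $\beta^d_{ri}=\infty$ for $d>1$. When $i$ has depth $d$, the number $\alpha^d_{ji}$ is its gain from offering a connection to $j$, and $\beta^d_{ji}\ge c_{ij}$ is its price for using $j$ as parent.

Equations (1) and (2) become

$$\begin{aligned}
\psi_{ji}(d,l)&=b_j+\sum_{q\in\partial j\setminus\{i,l\}}\alpha^d_{qj}-\beta^d_{lj}\qquad(l\ne i),\\
\psi_{ji}(d,i)&=b_j+\sum_{q\in\partial j\setminus i}\alpha^d_{qj}-c_{ij},
\end{aligned}\tag{7}$$

and

$$\psi_j(d,l)-\psi_j(*)=b_j+\sum_{q\in\partial j\setminus l}\alpha^d_{qj}-\beta^d_{lj}.\tag{8}$$

### 1. Proof of Theorem 3

We have $\mathcal H(S^*)=2k-3$, while the star centered at $z$ costs $k(1+\varepsilon)$. This gives the ratio. To analyze the iteration, we first ignore depths and then restore them.

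**Step 1: a recursion without depths.** Drop the index $d$ in (6)–(7) and put $\sigma=\alpha+\beta$. For the message from $j\ne r$ to $i$, let

$$W=b_j+\sum_{l\in\partial j\setminus i}\alpha_{lj}(t),\qquad M=\min_{l\in\partial j\setminus i}\sigma_{lj}(t),$$

where an empty minimum is $\infty$. The recursion gives $N_{ji}(t+1)=(W-M)_+$ and

$$\alpha_{ji}(t+1)=(\min\{W,M\}-c_{ij})_+,\qquad \sigma_{ji}(t+1)=\max\{M,\ c_{ij},\ M+c_{ij}-W\}.\tag{9}$$

Initially every pair $(\alpha,\sigma)$ equals $(0,c_{ij})$, and messages from the root keep this value.

The tail of $s_i$ always sends $\alpha=0$ to $s_i$. It sends $\sigma\le\varepsilon$ for $t<n_i$ and $\sigma=\infty$ for $t\ge n_i$. It thus imitates a cheap connection to the root for a limited time.

We claim, by simultaneous induction on $t$, that:

1. every message from parent to child in $S^*$ has $\sigma\le1+\varepsilon$;
2. every message into $z$ is $(0,1+\varepsilon)$;
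3. for $t\ge1$, every message from $z$ is $(0,2+2\varepsilon)$;
4. the message from a vertex of $S^*$ to its parent is $(1+2\varepsilon,2+2\varepsilon)$, for $t\ge2$ at a terminal and for $t\ge n_i+1$ at $s_i$.

The claims hold at $t=0$. By (9), claim 1 gives claim 2 at the next time. In the same way claim 2 gives claim 3, and claim 3 gives claim 4 at the terminals.

Now consider $s_i$. If $t<n_i$, its tail gives $M\le\varepsilon$ for each message to a child, so claim 1 persists. If $t\ge n_i$, both children already send the value in claim 4. A message to a child then has $W\ge1$ and $M\le1+\varepsilon$, which again gives claim 1. The message to the parent has $W=2+4\varepsilon$ and $M=2+2\varepsilon$, which gives claim 4. This completes the induction.

After time $n_1$, the messages down $S^*$ become $(0,1)$ one after another, starting from the root. Then the outward message entering a tail vertex becomes $(1-\delta,1)$, where $\delta\in(0,\varepsilon]$ is the cost of the path from $s_i$ to that vertex. So (9) is stationary after finitely many steps.

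**Step 2: restoring depths.** We attach two integers to each message of (9).

- Put $\lambda_{ji}(t)=0$ if $\alpha_{ji}(t)=0$. Otherwise put $\lambda_{ji}(t)=1+\max_{l\ne i}\lambda_{lj}(t-1)$.
- Put $\mu_{ri}(t)=1$, and $\mu_{ji}(0)=2$ for $j\ne r$. For $t\ge1$ and finite $\sigma_{ji}(t)$, put $\mu_{ji}(t)=1+\mu_{lj}(t-1)$, where $l$ attains $M$.

These integers are bounded uniformly in $t$. Indeed, in the stationary regime $\alpha$ is positive only up $S^*$ and outward along the tails, and these directed edges form no cycle. This bounds $\lambda$.

For $\mu$, fix the stationary minimizers as follows. A vertex of $S^*$ uses its parent, except in the message to that parent. In that message, $s_i$ uses a terminal child and a terminal uses $z$. The vertex $z$ uses $r$, except in its message to $r$, where it uses a terminal. An outward tail message uses the preceding vertex. Every chain of these choices ends at $r$, so $\mu$ is eventually constant.

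Let $L$ bound all the $\lambda$ and $\mu$. It does not depend on the number of extra leaves at $r$, and we choose that number so that $n-1\ge2L$.

For $D\ge2L$, we claim that the iteration from zero has the same $N_{ji}(t)$ as the recursion without depths, and that

$$\begin{aligned}
0\le\alpha^d_{ji}(t)&\le\alpha_{ji}(t),&&\text{with equality on the right if }d+\lambda_{ji}(t)\le D,\\
\beta^d_{ji}(t)&\ge\beta_{ji}(t),&&\text{with equality at }d=\mu_{ji}(t)\text{ if }\beta_{ji}(t)<\infty.
\end{aligned}\tag{10}$$

This holds at $t=0$. If it holds at time $t$, then (7) gives $\psi_{ji}(d,l)\le W-\sigma_{lj}(t)$ at time $t+1$, for $l\ne i$. When $\sigma_{lj}(t)$ is finite, equality holds at $d=\mu_{lj}(t)$, because $\mu+\lambda\le2L\le D$. Hence $N_{ji}(t+1)=(W-M)_+$. Substituting this into (6) gives (10) at time $t+1$.

In particular, all the $N_{ji}$ are eventually constant. If $D=\infty$, so are the $\alpha^d$, by (10). If $D$ is finite, the same follows from (6)–(7) by descending induction from $\alpha^D=0$. Ascending induction on $d$ then shows that each $\beta^d$ is eventually constant. The limit satisfies (10), so each maximum $N_{ji}$ is attained at $*$ or at a depth at most $L$. The limit is therefore a fixed point.

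**Step 3: the induced tree.** By (8) and (10),

$$\max_d\psi_j(d,l)-\psi_j(*)=W_j-\sigma_{lj},\qquad\text{where }W_j=b_j+\sum_{q\in\partial j}\alpha_{qj}.$$

At $z$, on the tails and at the extra leaves, this is negative for every $l$. So $*$ is the unique maximizer there.

At $j\in V^*\setminus\{r\}$ we have $W_j\ge2$. The parent in $S^*$ sends $\sigma=1$, and every other neighbor sends $\sigma\ge2+2\varepsilon$. Every maximizer therefore points to that parent. By (3) it is compatible with a maximizer at the parent, so its depth is unique by induction from the root. The fixed point is non-degenerate and induces $S^*$. ∎

### 2. Proof of Theorem 4

We have $\mathcal H(S^*)>m$ and $\mathcal H(S')=3+2m(h'-1)\eta<4$. The upper bound on $D$ says that

$$D<h'+2h^*-2\qquad\text{and}\qquad D<h^*+2h'-2.\tag{11}$$

Put $Q=3+(h'-1)\eta$. On each edge entering a terminal from its parent in $S'$, prescribe

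$$\alpha^d=0\ \text{ for all }d,\qquad\beta^{h'}=Q,\qquad\beta^d=\infty\ \text{ for }d\ne h'.\tag{12}$$

Every sufficiently long non-backtracking walk that avoids $r$ uses one of these directed edges. So (6)–(7) determine all other messages recursively. We show that they reproduce (12) and induce $S^*$.

**Messages on $S^*$.** Here the recursion is exact dynamic programming on a tree. It solves the PCST on $S^*$ with one added option: a terminal may sit at depth $h'$ with an external parent, at price $Q$.

A terminal with an external parent and depth at least $h'$ cannot have another terminal as a descendant. Indeed, the other terminal of its branch would have depth at least $h'+2h^*-2$, which (11) forbids. Since $Q>2$, the option is never used in an optimum. Each branch costs $1+2\eta$ if kept whole, and at least 2 otherwise. Thus $S^*$ is the unique optimum, and the total fields on $V^*$ have the required unique maximizers.

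**Messages toward $z$.** Let $z=y_1,\dots,y_{h'}=v$ be the path of $S'$ to a terminal $v$. Suppose that $v$ points to $y_{h'-1}$ and has depth at least $h'$. It pays $\eta$ for this edge. As above, it cannot serve the other terminal of its branch, so it saves only its own path in $S^*$, which also costs $\eta$. Hence $\alpha^d_{vy_{h'-1}}=0$ for $d\ge h'-1$. By (6)–(7),

$$\alpha^d_{y_{j+1}y_j}=0\qquad\text{for }d\ge j.\tag{13}$$

In particular, all $\alpha^d$ entering $z$ vanish.

If $v$ points to its parent in $S^*$, then by (11) its only possible depth is $h^*$. So $\beta^d_{y_2z}$ can be finite only at $d=h^*+h'-1$.

**Messages away from $z$.** Since $z$ and the interiors of its paths have no prizes, all these messages have $\alpha^d=0$ and $N=0$. Each step along a path therefore adds $\eta$ to $\beta$ and raises its depth index by one.

The connection of $z$ to the root reaches a terminal at depth $h'$ with price $Q$. A connection through another terminal would reach it at depth $h^*+2h'-2$, which (11) forbids. This reproduces (12), so we have a fixed point.

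Finally, consider $y_j$ with $j<h'$. If it points away from $z$, no positive $\alpha$ occurs in (8). If it points to its parent in $S'$ at a finite price, its depth is at least $j$, and the same holds by (13). In both cases (8) is negative. So $*$ is the unique maximizer at every vertex outside $V^*$. ∎
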